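\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The Eberlein iterates can diverge]{The Eberlein iterates can diverge when eigenvalues have equal real parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the generalized serial pivot strategies, the Eberlein method brings any matrix arbitrarily close to a normal block diagonal form. We ask whether the iterates have a limit and show that they need not. For every $n\geq3$ and every cyclic strategy, they diverge on a nonempty open subset of the hypersurface of complex matrices in which two simple eigenvalues share their real part. Moreover, every spectrum containing three eigenvalues on one vertical line, not all equal, belongs to a complex matrix for which even the moduli of the elements diverge. Real examples exist if the spectrum is self-conjugate and that line contains a real eigenvalue.
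\end{abstract}

\maketitle

\section{Introduction}

Jacobi-type methods compute eigenvalues through similarity transformations that act in one coordinate plane at a time. The method introduced by Eberlein~\cite{Eber62} in 1962 is of this kind, and it accepts any square matrix. Starting from $A^{(0)}=A\in\C^{n\times n}$, it forms
\begin{equation}\label{process}
A^{(k+1)}=S_k^{-1}R_k^*A^{(k)}R_kS_k,\quad k\geq0.
\end{equation}
The rotation $R_k$ makes a Jacobi step on the Hermitian part $B^{(k)}$ of $A^{(k)}$, and the shear $S_k$ lowers the Frobenius norm.

Veseli\'c~\cite{Ves76} analyzed a variant of this process under the classical pivot strategy. Hari~\cite{Hari82} treated real matrices under the row and column cyclic strategies, and Pupovci and Hari~\cite{PH} treated complex matrices and parallel strategies. Begovi\'c Kova\v{c} and Perkovi\'c extended the theory to the generalized serial strategies~\cite{BP22} and later to a block algorithm~\cite{BP25}. Their theorems say that $B^{(k)}$ tends to a diagonal matrix, that $A^{(k)}$ becomes normal, and that the elements connecting different real parts of the eigenvalues vanish.

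In~\cite{BP22,BP25} this is summarized by saying that $A^{(k)}$ converges to a normal block diagonal matrix. The theorems, however, do not establish a limit for the elements inside the blocks. For some related processes the existence of a limit has been proved. Examples are the classical block Jacobi method~\cite{YOV}, the iterated Aluthge transform~\cite{APS}, and the gradient flow of the non-normality~\cite{NS}. We know of no proof or counterexample for the Eberlein method.

In this paper we show that the sequence~\eqref{process} may have no limit. Both main results hold in exact arithmetic, for every $n\geq3$ and every cyclic pivot strategy.

Theorem~\ref{tm:two} concerns the real hypersurface of complex matrices with simple eigenvalues, exactly two of which have the same real part. On a nonempty open subset of this hypersurface, one element of $A^{(k)}$ circles the origin forever, even if we look only once per cycle. Under the generalized serial strategies, divergence requires two distinct eigenvalues with equal real parts, so the divergence set has real codimension exactly one.

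Theorem~\ref{tm:three} concerns any spectrum with three eigenvalues, not all equal, on one vertical line. It gives a diagonalizable complex matrix with this spectrum for which the moduli of the elements diverge. The matrix can be taken real if the spectrum is self-conjugate and the line contains a real eigenvalue.

The cause is the same in both cases. Inside a block, the Hermitian part tends to a scalar matrix. The rotation angles are then ratios of vanishing quantities, which the shears keep changing. The theorems of~\cite{BP22} remain valid, but they cannot be strengthened to the convergence of $A^{(k)}$.

Section~\ref{sec:method} recalls the method and lists the cases in which the known theory does give a limit. Sections~\ref{sec:two} and~\ref{sec:three} treat two and three eigenvalues with the same real part. Section~\ref{sec:end} states what remains open.

\section{The Eberlein method}\label{sec:method}

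We write $\imath=\sqrt{-1}$, $[X,Y]=XY-YX$, and $e_j$ for the columns of the identity. Every matrix is split as $A=B+\imath H$ with $B=(b_{ij})$ and $H=(h_{ij})$ Hermitian. Then
$$C(A)=(c_{ij})=AA^*-A^*A=2\imath[H,B].$$
A \emph{cyclic} strategy repeats a fixed ordering of the $N=n(n-1)/2$ pivot pairs. The \emph{generalized serial} strategies~\cite{BH17,BP22} form a subclass that contains the row and column cyclic ones. We use them only through Theorem~\ref{tm:known}.

\subsection{One step}

Let $(p,q)$ be the pivot pair. The rotation $R$ has the pivot submatrix
\begin{equation}\label{rot}
\begin{bmatrix}\cos\varphi&-e^{\imath\alpha}\sin\varphi\\ e^{-\imath\alpha}\sin\varphi&\cos\varphi\end{bmatrix},
\quad \alpha=\arg b_{pq},\quad \tan2\varphi=\frac{2|b_{pq}|}{b_{pp}-b_{qq}},\quad|\varphi|\leq\frac\pi4.
\end{equation}
With $\widetilde A=R^*AR$ and $C(\widetilde A)=(\tilde c_{ij})$, the shear is
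\begin{equation}\label{shear}
S=e^{\psi E},\quad E=\omega e_pe_q^*+\bar\omega e_qe_p^*,\quad
\omega=\frac{\tilde c_{pq}}{|\tilde c_{pq}|},\quad
\tanh\psi=\frac{|\tilde c_{pq}|}{\|[\widetilde A,E]\|_F^2}.
\end{equation}
This is a rewriting of~\cite[(2.7), (2.8)]{BP22}. In the notation used there, $\omega=-\imath e^{\imath\beta}$ and $\tilde\xi=\imath(\omega\tilde a_{qp}-\bar\omega\tilde a_{pq})$. Hence the numerator $\im(\tilde\xi\tilde d^*)-h/2$ equals $\re(\bar\omega\tilde c_{pq})$, and the denominator $g+2|\tilde\xi|^2+2|\tilde d|^2$ equals $\|[\widetilde A,E]\|_F^2$.

As usual, $R=I$ if $b_{pq}=0$, and $S=I$ if $\tilde c_{pq}=0$. The ambiguous case $b_{pq}\neq0$, $b_{pp}=b_{qq}$ never occurs in our examples. Apart from that case, the following properties are immediate.
\begin{itemize}
\item[(P1)] A step commutes with diagonal unitary similarities, with renumbering of the indices, and with the maps $A\mapsto aA+\lambda I$, $a\in\R\setminus\{0\}$, $\lambda\in\C$.
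\item[(P2)] If a rotation with $|\varphi|<\pi/4$ produces $\tilde b_{pq}=0$ and $\tilde b_{pp}\neq\tilde b_{qq}$, then it is the rotation~\eqref{rot}.
\item[(P3)] Real matrices stay real, and on them the step is that of the real Eberlein method.
\end{itemize}

\subsection{When the limit is known to exist}

\begin{Theorem}[{\cite[Theorem 4.4 and (4.2)--(4.4)]{BP22}}]\label{tm:known}
Under a generalized serial strategy, the sequence $A^{(k)}$ is bounded, $C(A^{(k)})\to0$, and $A^{(k+1)}-\widetilde A^{(k)}\to0$. Moreover, $B^{(k)}\to\diag(\mu_1,\ldots,\mu_n)$, where $\mu_i$ are the real parts of the eigenvalues, and $a_{ij}^{(k)}\to0$ whenever $\mu_i\neq\mu_j$.
\end{Theorem}

We record some direct consequences for comparison with our results.

\begin{Proposition}\label{prop:positive}
Under a generalized serial strategy, $A^{(k)}$ converges in each of the following cases:
\begin{itemize}
\item[(i)] distinct eigenvalues of $A$ have distinct real parts;
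\item[(ii)] $A$ is real, and each vertical line containing two distinct eigenvalues contains only two, counting multiplicity;
\item[(iii)] $n=2$.
\end{itemize}
\end{Proposition}

\begin{proof}
Every limit point is normal and, up to a fixed permutation, block diagonal. Each block carries the eigenvalues from one vertical line. In case (i) the blocks are scalar, so there is only one limit point.

In case (ii) the nonscalar blocks are $\left[\begin{smallmatrix}\mu&\pm\kappa\\ \mp\kappa&\mu\end{smallmatrix}\right]$, so there are finitely many limit points. The rotations with $\mu_p\neq\mu_q$ tend to $I$, and the others commute with all limit points. Thus $A^{(k+1)}-A^{(k)}\to0$, and the sequence converges.

In case (iii) we may assume that the eigenvalues are $\pm\imath$. Then $\tr B=\tr H=\tr(BH)=0$. Either $B=0$ and nothing changes, or $H$ has zero diagonal after the first rotation. In the latter case the matrix is diagonally unitarily similar to a real one, and (ii) applies.
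\end{proof}

\section{Two eigenvalues with the same real part}\label{sec:two}

In this section $A$ has the eigenvalues
\begin{equation}\label{spec}
\lambda_{1,2}=\pm\imath,\qquad \lambda_l=\mu_l-\imath\nu_l,\quad 3\leq l\leq n,
\end{equation}
where $\mu_3,\ldots,\mu_n$ are fixed, nonzero and distinct, and $|\nu_l|\leq1$. By (P1) we may assume that each cycle begins with $(1,2)$ and takes $(1,3)$ before $(2,3)$. We first expand the steps to second order and then construct a trapping region.

A hat denotes the leading $2\times2$ submatrix. The off-diagonal elements outside of it are called \emph{couplings}. We consider matrices such that, for a small $\eps$,
\begin{equation}\label{reduced}
\begin{gathered}
\text{the couplings are }O(\eps),\qquad a_{ll}=\lambda_l+O(\eps^2)\quad(l\geq3),\\
\widehat B=O(\eps^2),\qquad \widehat H\text{ has the eigenvalues }\pm1+O(\eps^2).
\end{gathered}
\end{equation}
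For a given $l\geq3$, set $x=(b_{1l},b_{2l})^T$, $z=(h_{1l},h_{2l})^T$, and
$$y=(\widehat H+\nu_lI)x+\mu_lz,\qquad L=\mu_l\widehat B-xx^*,$$
$$G=\mu_l^2I+(\widehat H+\nu_lI)^2=(1+\mu_l^2+\nu_l^2)I+2\nu_l\widehat H+O(\eps^2).$$
From $C(A)=2\imath[H,B]$ we get
\begin{equation}\label{cy}
(c_{1l},c_{2l})^T=2\imath y+O(\eps^2).
\end{equation}

\begin{Proposition}\label{prop:step}
Assume~\eqref{reduced}. A step with a pivot pair other than $(1,2)$ preserves~\eqref{reduced} and changes $\widehat H$ by $O(\eps^2)$. It acts as follows, with errors $O(\eps^2)$ in the couplings and $O(\eps^3)$ in $L$.
\begin{itemize}
\item[(i)] For the pair $(j,l)$, $j\leq2<l$, the rotation sets $x_j=0$ and preserves $x_{3-j}$, $y$ and $L$. Let $\sigma=y_j/G_{jj}$ and $s=\sigma e_j$. The shear gives
\begin{equation}\label{xy}
x\mapsto x-(\widehat H+\nu_lI)s,\qquad y\mapsto y-Gs,\qquad L\mapsto L+X+X^*,
\end{equation}
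where $X=(y_\circ-\widehat Hx_\circ)s^*+\widehat Hsx_\circ^*$, and $x_\circ$, $y_\circ$ are the averages of the values before and after the shear.
\item[(ii)] For the pair $(p,q)$, $3\leq p<q$, the new $c_{pq}$ is $O(\eps^2)$, and the new $a_{pq}$, $a_{qp}$ are bounded by a constant times the old $|c_{pq}|$.
\end{itemize}
The remaining couplings change by $O(\eps^2)$.
\end{Proposition}

\begin{proof}
The difference $b_{pp}-b_{qq}$ and the denominator in~\eqref{shear} stay away from zero. Hence both transformations are $I+O(\eps)$, which gives the first and the last assertion.

(i) Write $R=e^W$, where $W=we_l^*-e_lw^*$ and $w$ is a multiple of $e_j$. Along the path $e^{-tW}Ae^{tW}$, $0\leq t\leq1$, we have $\dot B=[B,W]$ and $\dot H=[H,W]$. Within the stated errors,
$$\dot x=-\mu_lw,\qquad \dot z=(\widehat H+\nu_lI)w,\qquad \tfrac{d}{dt}\widehat B=-xw^*-wx^*.$$
Thus $\dot y=0$ and $\dot L=0$.

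The denominator in~\eqref{shear} is $2G_{jj}+O(\eps)$. By~\eqref{cy}, $S=e^Y$ with $Y=\imath se_l^*-\imath e_ls^*$, up to an error $O(\eps^2)$ in $\sigma$. Now $\dot B=\imath[H,Y]$ and $\dot H=-\imath[B,Y]$, so
$$\dot x=-(\widehat H+\nu_lI)s,\qquad \dot z=-\mu_ls,\qquad \tfrac{d}{dt}\widehat B=zs^*+sz^*.$$
It follows that $\dot y=-Gs$, and that $\dot L$ is the sum of $(y-\widehat Hx)s^*+\widehat Hsx^*$ and its adjoint. Integration gives~\eqref{xy}.

(ii) Repeat this calculation with the scalars $x=b_{pq}$, $z=h_{pq}$, replacing $\mu_l$ by $\mu_q-\mu_p$ and $\widehat H+\nu_lI$ by $\nu_q-\nu_p$. The rotation annihilates $x$. The shear annihilates $y$ and changes $x$ by $O(|y|)$.
\end{proof}

From now on $x,z,y,L,G$ refer to $l=3$, unless stated otherwise. We write $\mu=\mu_3$ and $\nu=\nu_3$.

\begin{Proposition}\label{prop:block}
Assume~\eqref{reduced}, and let the couplings with an index greater than $3$ be $O(\tau\eps)$. Then, with errors $O(\tau^2\eps^2+\eps^3)$,
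\begin{align}
\mu\,\widehat{C(A)}&=2\imath\big([\widehat H,L]+yx^*-xy^*\big),\label{Chat}\\
\tr(\widehat HL)&=-y^*\widehat HG^{-1}y.\label{trace}
\end{align}
\end{Proposition}

\begin{proof}
The leading submatrix of $[H,B]$ is $[\widehat H,\widehat B]+zx^*-xz^*+O(\tau^2\eps^2)$. Substituting $\mu z=y-(\widehat H+\nu I)x$ gives~\eqref{Chat}.

For~\eqref{trace} we pass to an orthonormal eigenbasis of $\widehat H$. Second-order perturbation theory for simple eigenvalues gives
\begin{equation}\label{pert}
\lambda_j=a_{jj}+\frac{a_{j3}a_{3j}}{\lambda_j-\lambda_3}+O(\tau^2\eps^2+\eps^3),\quad j=1,2.
\end{equation}
Here $a_{j3}a_{3j}=|x_j|^2-|z_j|^2+2\imath\re(x_j\bar z_j)$ and $\lambda_j-\lambda_3=-\mu+\imath(\nu\pm1)$. Since $\re\lambda_j=0$, the real part of~\eqref{pert} reads $\mu b_{jj}=|x_j|^2-|y_j|^2/G_{jj}$. That is, $L_{jj}=-|y_j|^2/G_{jj}$, and~\eqref{trace} follows.
\end{proof}

Let $\mu\geq2$, $\nu>0$, and put
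$$g=1+\mu^2,\qquad r=\frac{\sqrt2\,\nu}{g},\qquad m_0=g^2-4g+1\geq6.$$
Suppose that $h_{12}\neq0$ and $y_1\neq0$. A diagonal unitary similarity makes both numbers positive. We then set $\eps=y_1/(2\nu)$, divide $x$ and $y$ by $\eps$, and divide $L$ by $\eps^2$. In these \emph{normalized variables} $y_1=2\nu$. We also use
$$M=(m_{ij})=L+xx^*=\mu\widehat B/\eps^2,\qquad \delta=(h_{11}-h_{22})/2.$$

\begin{Definition}\label{def:T}
For $\tau>0$, let $\calT$ be the set of matrices with the eigenvalues~\eqref{spec} and $h_{12}y_1\neq0$ that satisfy, in the normalized variables,
\begin{itemize}
\item[(a)] $\|x-(1+\imath\nu,\nu)^T\|_2<\nu^{3/2}$ and $|y_2|<\nu^{5/2}$;
\item[(b)] $|2r^2m_{12}+\imath|<\nu^{1/2}$, $|m_{11}-m_{22}-m_0|<1$, and $|\delta|<3\nu r^2$;
\item[(c)] $\eps<\tau^3$, $\|\widehat A\|_F<2$, and $|a_{ll}-\lambda_l|<\tau$ for $l\geq3$;
\item[(d)] $|a_{pq}|,|a_{qp}|<\tau\eps$ and $|c_{pq}|<\tau^2\eps$ for $p<q$, $q\geq4$.
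\end{itemize}
\end{Definition}

In the rest of this section the constants in $O(\cdot)$ do not depend on $\nu$, while those in $O_\nu(\cdot)$ may.

\begin{Proposition}\label{prop:trap}
Let $\nu>0$ be sufficiently small, let $\tau>0$ be sufficiently small depending on $\nu$, and let $|\nu_l|<\tau$ for $l\geq4$. Then $\calT$ is nonempty, and one cycle maps $\calT$ into itself. With primes denoting the values after the cycle,
\begin{equation}\label{advance}
\delta'=2\nu r^2\big(1+O(\sqrt\nu)\big),\qquad \arg(a_{12}'/a_{12})=\delta+\delta'+O(\nu^5).
\end{equation}
\end{Proposition}

\begin{proof}
Let $A\in\calT$. Its couplings are $O(\eps)$, so the characteristic polynomials of $A$ and of its block diagonal part differ by $O(\eps^2)$. The roots are simple. Hence (c) implies that $a_{ll}=\lambda_l+O(\eps^2)$ and that $\widehat A$ has the eigenvalues $\pm\imath+O(\eps^2)$. In particular $\tr\widehat B=O(\eps^2)$. Together with (b), this gives~\eqref{reduced}, with constants depending on $\nu$.

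In the normalized variables, all errors from Propositions~\ref{prop:step} and~\ref{prop:block} tend to zero with $\tau$. We take $\tau$ so small that they are below $\nu^{10}$, and we omit them. Thus
$$\widehat H=\begin{bmatrix}\delta&h\\h&-\delta\end{bmatrix},\qquad \delta=O(\nu^3),\qquad h=1+O(\nu^6).$$
The scale $\eps$ is kept fixed until the end of the cycle. Let $d=L_{11}-L_{22}$.

\emph{The rotation at $(1,2)$.} By~\eqref{trace} and (a),
$$\delta(m_{11}-m_{22})+2h\re m_{12}=\tr(\widehat HM)=x^*\widehat Hx+O(\nu^2)=2\nu+O(\nu^{3/2}).$$
So $\re m_{12}=\nu+O(\nu^{3/2})$. By (b), $m_{11}-m_{22}$ is positive and bounded, and the angles in~\eqref{rot} are
$$\alpha=-\frac\pi2+\theta,\qquad \theta=2\nu r^2\big(1+O(\sqrt\nu)\big),\qquad \varphi=\frac\pi4+O(\nu^2).$$
The new elements of $\widehat H$ are
\begin{align*}
\delta'&=\delta\cos2\varphi+h\sin2\varphi\cos\alpha=\theta+O(\nu^5),\\
h_{12}'&=h(\cos^2\varphi-e^{2\imath\alpha}\sin^2\varphi)-\delta e^{\imath\alpha}\sin2\varphi=1+\imath(\theta+\delta)+O(\nu^5).
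\end{align*}
As we shall see, the rest of the cycle changes $\widehat A$ only by $O_\nu(\eps^2)$. Hence these formulas give~\eqref{advance}.

We make $h_{12}'$ positive by a diagonal unitary matrix $I+O(\nu^3)$. Since $\widehat R=2^{-1/2}\left[\begin{smallmatrix}1&\imath\\ \imath&1\end{smallmatrix}\right]+O(\nu^2)$, we now have
\begin{equation}\label{after}
x=\frac1{\sqrt2}\begin{bmatrix}1\\2\nu-\imath\end{bmatrix}+O(\nu^{3/2}),\qquad
y=\sqrt2\,\nu\begin{bmatrix}1\\-\imath\end{bmatrix}+O(\nu^{5/2}).
\end{equation}
The matrix $M$ has become diagonal. Therefore
$$L_{12}=-x_1\bar x_2=-\imath/2+O(\nu),\qquad d=r^{-2}\big(1+O(\sqrt\nu)\big).$$

\emph{The shear at $(1,2)$.} By~\eqref{Chat} and~\eqref{after}, $\mu\tilde c_{12}=2\imath\eps^2\Gamma$, where
$$\Gamma=2\delta'L_{12}-|h_{12}'|d+y_1\bar x_2-x_1\bar y_2=-d+2\nu^2+O(\nu^{5/2}).$$
Thus $\re\omega=O(\nu^3)$, and the denominator in~\eqref{shear} is
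$$8|h_{12}'|^2(\im\omega)^2+8\delta'^2=8+O(\nu^6).$$
Hence $S=e^Y$ with $\mu Y_{12}=\imath\eps^2\Gamma(1+O(\nu^6))/4$. Since $Y=O_\nu(\eps^2)$, the only change that matters is the addition of $\imath[\widehat H,\widehat Y]$ to $\widehat B$. It adds $\re\Gamma+O(\nu^4)$ to $d$ and $O(|\delta'\Gamma|)=O(\nu)$ to $L_{12}$. Using $2\nu^2=g^2r^2$, we obtain
\begin{equation}\label{dL}
d=g^2r^2+O(\nu^{5/2}),\qquad L_{12}=-\imath/2+O(\nu).
\end{equation}

\emph{The pairs $(p,q)$ with $q\geq4$.} After the first step, (d) still holds up to a constant factor. For $l\geq4$, the corresponding matrix $G$ has $G_{12}=O_\nu(\tau)$. Recall that $\eps^2<\tau^3\eps$. By Proposition~\ref{prop:step}(i) and~\eqref{cy}, the steps $(1,l)$ and $(2,l)$, in either order, leave the vectors of column $l$ with
$$y=O_\nu(\tau^3\eps),\qquad x=O_\nu(\tau^2\eps),\qquad z=O_\nu(\tau^2\eps),$$
before scaling. The pairs with $p\geq3$ are covered by Proposition~\ref{prop:step}(ii). At the end of the cycle we thus have
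\begin{equation}\label{far}
a_{pq},\,a_{qp}=O_\nu(\tau^2\eps),\qquad c_{pq}=O_\nu(\tau^3\eps),\qquad p<q,\ q\geq4.
\end{equation}
These steps change $\widehat B$ by $O_\nu(\tau^2\eps^2)$ and the first two couplings of row and column $3$ by $O_\nu(\eps^2)$. Such changes are among the omitted errors.

\emph{The pairs $(1,3)$ and $(2,3)$.} Let $\sigma_1,\sigma_2=O(\nu)$ be the two values of $\sigma$. By~\eqref{xy}, the shear at $(1,3)$ adds
$$2\re\big(\bar\sigma_1(y_{\circ1}-2x_{\circ2})\big)+O(\nu^4)=(g+2)|\sigma_1|^2-4\re(\bar\sigma_1x_2)+O(\nu^4)$$
to $d$. Symmetrically, the shear at $(2,3)$ subtracts
$$(g+2)|\sigma_2|^2-4\re(\bar\sigma_2x_1)+O(\nu^4).$$
In both formulas $x$ is taken just before the shear.

From~\eqref{after} we get $\sigma_1=r+O(\nu^{5/2})$ and $\re(\bar\sigma_1x_2)=gr^2+O(\nu^{5/2})$. After the step $(1,3)$,
$$x_1=-\nu\sigma_1+O(\nu^4),\qquad y_1=0,\qquad y_2=-\imath\sqrt2\,\nu+O(\nu^2).$$
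Thus $\sigma_2=-\imath r+O(\nu^2)$. After the step $(2,3)$, using~\eqref{dL},
\begin{gather*}
x=-\sigma_2\begin{bmatrix}1+\nu\sigma_1/\sigma_2\\ \nu\end{bmatrix}+O(\nu^4),\qquad
y=-\sigma_2\begin{bmatrix}2\nu\\0\end{bmatrix}+O(\nu^4),\\
d=(g^2-4g)r^2+O(\nu^{5/2}),\qquad L_{12}=-\imath/2+O(\nu).
\end{gather*}

\emph{Invariance.} We normalize again. Since $\sigma_1/\sigma_2=\imath+O(\nu)$, we find $\eps'=r\eps(1+O(\nu))$ and
\begin{gather*}
x'=(1+\imath\nu,\nu)^T+O(\nu^2),\qquad y_2'=O(\nu^3),\\
2r^2m_{12}'=-\imath+O(\nu),\qquad m_{11}'-m_{22}'=g^2-4g+1+O(\sqrt\nu).
\end{gather*}
For small $\nu$, these relations and~\eqref{advance} give (a) and (b). For small $\tau$, condition (c) follows from $\eps'<\eps$ and~\eqref{reduced}, while (d) follows from~\eqref{far}.

\emph{Nonemptiness.} It suffices to take $n=3$ and append a diagonal matrix. Let $E_0=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Choose the couplings that give the unscaled values $x=\eps(1+\imath\nu,\nu)^T$ and $y=\eps(2\nu,0)^T$ when $\widehat H=E_0$. Put $a_{33}=\lambda_3+\zeta_3$ and
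$$\widehat A=\zeta_1I+(\imath+\zeta_2)E_0+\frac{\eps^2}{2\mu}\begin{bmatrix}m_0&-\imath r^{-2}\\ \imath r^{-2}&-m_0\end{bmatrix}.$$
For small $\eps$, the implicit function theorem gives $\zeta\in\C^3$ for which the eigenvalues are $\lambda_1,\lambda_2,\lambda_3$. The last matrix above has zero diagonal in the eigenbasis of $E_0$. Hence~\eqref{pert} shows that $\zeta_1,\zeta_2=O(\eps^2)+O_\nu(\eps^3)$. This correction changes $m_{12}$ by $O(1)$ and does not affect $m_{11}-m_{22}$ or $\delta$. So the matrix belongs to $\calT$.
\end{proof}

Let $\mathcal H_n$ be the set of complex $n\times n$ matrices with simple eigenvalues, exactly two of which have the same real part. Simple eigenvalues are analytic functions of the matrix with independent differentials, so $\mathcal H_n$ is a real hypersurface.

\begin{Theorem}\label{tm:two}
Let $n\geq3$ and fix a cyclic strategy, numbered as above.
\begin{itemize}
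\item[(i)] In~\eqref{spec}, let $\mu=\mu_3\geq2$, let $\nu=\nu_3>0$ be sufficiently small, and let $|\nu_4|,\ldots,|\nu_n|$ be sufficiently small depending on $\nu$. On a nonempty open subset of the matrices with these eigenvalues we have, for all $t\geq1$,
$$|a_{12}^{(tN)}|=1+O(\nu^6),\qquad
\arg\frac{a_{12}^{((t+1)N)}}{a_{12}^{(tN)}}=\frac{8\nu^3}{(1+\mu^2)^2}\big(1+O(\sqrt\nu)\big),$$
uniformly in $t$. Thus $a_{12}^{(tN)}$ circles the origin infinitely often.
\item[(ii)] The sequence $(A^{(tN)},t\geq0)$ diverges for all $A$ in a nonempty open subset of $\mathcal H_n$.
\item[(iii)] If the strategy is generalized serial, the set of all $A\in\C^{n\times n}$ with divergent iterates has Hausdorff dimension $2n^2-1$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) The set $\calT$ is open among the matrices with the given eigenvalues. After the first cycle, both $\delta$ and $\delta'$ in~\eqref{advance} equal $2\nu r^2(1+O(\sqrt\nu))$, and $4\nu r^2=8\nu^3/g^2$.

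(ii) The estimates above are locally uniform in $\mu_3,\ldots,\mu_n$ and $\nu$. Hence one $\tau$ serves for an open set of $(\lambda_3,\ldots,\lambda_n)\in\C^{n-2}$. The inequalities in Definition~\ref{def:T} are strict and depend continuously on the matrix. By (P1), a matrix of $\mathcal H_n$ can be shifted and scaled, continuously, so that its two distinguished eigenvalues become $\pm\imath$.

(iii) By Proposition~\ref{prop:positive}(i), the divergence set is contained in a semialgebraic subset of $\R^{2n^2}$ with empty interior. The lower bound follows from (ii).
\end{proof}

\section{Three eigenvalues with the same real part}\label{sec:three}

Until Theorem~\ref{tm:three} we take $n=3$. After renumbering, any cyclic strategy uses the pairs $(1,2),(2,3),(3,1)$ in this order. If $(p,q)$ is the current pair and $r$ is the remaining index, then the next step has $(p',q',r')=(q,r,p)$.

\subsection{A double eigenvalue}

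Here the example is explicit.

\begin{Proposition}\label{prop:double}
For sufficiently small $\eps_0>0$, let
$$A=\imath zz^T,\qquad z=(3-6\eps_0^2)^{-1/2}\,(1+\imath\eps_0,\ 1-2\imath\eps_0,\ 1+\imath\eps_0)^T.$$
This matrix is diagonalizable, with the eigenvalues $0,0,\imath$. Its iterates approach the three matrices $\imath vv^T$ in turn, where $v$ runs through the cyclic permutations of
$$\big(\sqrt{1-2m_*},\ \sqrt{m_*},\ \sqrt{m_*}\big)^T,\qquad m_*=\frac{\sqrt{17}-3}{4}\approx0.2808.$$
\end{Proposition}

\begin{proof}
Consider $A=\imath zz^T$ with $z=v+\imath w$, $v,w\in\R^3$, and $z^Tz=1$. Put $\eps=\|w\|_2$. Then $v^Tw=0$, $\|v\|_2^2=1+\eps^2$, and
$$B=-(vw^T+wv^T),\qquad C(A)=2\imath\|z\|_2^2\,(wv^T-vw^T).$$
Set $m=v_r^2/\|v\|_2^2$ and $t=w_r^2/\eps^2$. We show that, for small $\eps$, the conditions
\begin{equation}\label{signs}
v_1,v_2,v_3>0,\qquad w_pw_r>0>w_qw_r,\qquad (m,t)\in Q=[\tfrac29,\tfrac13]\times[\tfrac1{14},\tfrac16]
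\end{equation}
pass from each step to the next. They hold initially, with $(m,t)=(\frac13,\frac16)$.

The vectors $\hat v=(v_p,v_q)$ and $\hat w=(w_p,w_q)$ have the directions $(\sin\gamma_1,\cos\gamma_1)$ and $\pm(-\sin\gamma_2,\cos\gamma_2)$, where $0<\gamma_1,\gamma_2<\pi/2$. Let $\gamma=(\gamma_1+\gamma_2)/2$. Since $\hat v^T\hat w=-v_rw_r$,
$$\cos2\gamma=\kappa:=\sqrt{\frac{mt}{(1-m)(1-t)}}\in\Big(\frac17,\frac13\Big).$$
Rotation through $(\gamma_1-\gamma_2)/2$ changes the two directions into $(\sin\gamma,\cos\gamma)$ and $\pm(-\sin\gamma,\cos\gamma)$. By (P2), this is the rotation of the method.

Let $J=e_pe_q^T-e_qe_p^T$. By~\eqref{shear}, the shear is $S=e^{\imath\psi J}$ with the signed parameter $\psi=w^TJv/\|Jv\|_2^2+O(\eps^2)$. As $S^T=S^{-1}$, it replaces $z$ by
$$S^{-1}z=v+\imath(w-\psi Jv)+O(\eps^2).$$
To first order, $\hat w$ is therefore projected onto $\hat v$ and becomes $\pm\kappa\|\hat w\|_2(\sin\gamma,\cos\gamma)$. This gives the sign conditions for the next step. It also gives
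$$\eps'^2=\frac{t}{1-m}\eps^2+O(\eps^3)\leq\frac{\eps^2}{3},\qquad (m',t')=f(m,t)+O(\eps),$$
where
$$f(m,t)=\frac{1-\kappa}{2}\,(1-m,\ m).$$
Since $\frac13<\frac{1-\kappa}2<\frac37$, the map $f$ takes $Q$ into its interior. Hence~\eqref{signs} persists and $\eps\to0$.

On $Q$, the two absolute column sums of the Jacobian matrix of $f$ are
$$1-\kappa+\frac\kappa4\Big(\frac1m-\frac1{1-m}\Big)\leq1-\frac{11}{56}\kappa<1,\qquad
\frac{\kappa}{4t(1-t)}\leq\frac1{\sqrt{32\,t(1-t)^3}}<1.$$
So $f$ is a contraction in the $1$-norm. Using $2m_*^2+3m_*=1$, one checks that its fixed point is given by $m=m_*$ and $2t=\kappa=\frac12-m_*$. The perturbations $O(\eps)$ tend to zero, and thus $v_r^2\to m_*$. The component $v_q$ is the $v_r$ of the preceding step, so $v_q^2\to m_*$ and $v_p^2\to1-2m_*$.
\end{proof}

\subsection{Simple eigenvalues}

We look for an orbit in which every shear removes the non-normality up to third order. We first find a periodic orbit of the resulting limit equations, and then a true orbit that follows it. The second part is a shadowing argument by a fixed point theorem, a device familiar from dynamical systems.

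We renumber the indices after each step, so that the pivot pair is always $(1,2)$. Let $E=e_1e_2^T+e_2e_1^T$ and $P=[e_2\ e_3\ e_1]$. For a skew-Hermitian $Z=(z_{ij})$ and a unitary $2\times2$ matrix $V$, put
$$W=(1\oplus V)P,\qquad Z'=W^*ZW,\qquad F=WEW^*,\qquad \Gamma=\tr\big([E,Z][F,Z]\big).$$
Define $\Phi(Z,V)\in\R^4$ by
\begin{align*}
\Phi_1&=\im[E,Z']_{12}=\im(z_{22}'-z_{11}'),& \Phi_3&=\re[F,Z]_{12},\\
\Phi_2&=2\im[Z',[E,Z']]_{12}=8\re z_{12}'\im z_{12}',& \Phi_4&=\im z_{23}'.
\end{align*}
For $1<\rho\leq2$, let $Z_*$ be the skew-Hermitian matrix with zero diagonal and
\begin{equation}\label{Zstar}
z_{12}=z_{23}=1,\qquad z_{13}=\sqrt{\rho^2-1}\pm\imath\sqrt{\rho(2-\rho)}.
\end{equation}
Either sign may be taken. Let $\mathcal U$ be the manifold of matrices unitarily similar to $Z_*$.

\begin{Proposition}\label{prop:model}
There is a unitary $V_*$, with $|(V_*)_{11}|>1/\sqrt2$, such that $\Phi=0$, $Z'=Z_*$ and $\Gamma=-6\rho$ at $(Z_*,V_*)$. For $Z\in\mathcal U$ near $Z_*$ and small $d\in\R^3$, the equation $\Phi(Z,V)=(d,0)$ has a unique solution $V$ near $V_*$, and this solution is smooth. Write $T(Z,d)$ for the corresponding $Z'$. Then the derivative of $T(\cdot,0)$ at $Z_*$ has spectral radius less than one.
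\end{Proposition}

\begin{proof}
Let $Z$ have zero diagonal, $z_{12}=u>0$, $z_{23}=m>0$, and $z_{13}=\xi+\imath\eta$ with $\xi>0$. Its eigenvalues are $\imath\kappa$, where
\begin{equation}\label{charpol}
\kappa^3-(u^2+m^2+\xi^2+\eta^2)\kappa+2um\eta=0.
\end{equation}
Take $V=e^{\imath\chi}\left[\begin{smallmatrix}c&-s\\s&c\end{smallmatrix}\right]$, with $c=\cos\varphi$ and $s=\sin\varphi$. Then $Z'$ has zero diagonal and $z_{12}'=m$, so $\Phi_1=\Phi_2=0$. Direct multiplication gives
$$\Phi_3=u\sin2\varphi-\xi\cos2\varphi,\qquad \Gamma=-6m(u\cos2\varphi+\xi\sin2\varphi).$$
Choose $\varphi\in(0,\pi/4)$ with $u+\imath\xi=\varrho e^{2\imath\varphi}$, $\varrho>0$. Then $\Phi_3=0$, $\Gamma=-6m\varrho$, and
$$z_{13}'=-e^{-\imath\chi}(\varrho c-\imath\eta s),\qquad z_{23}'=-e^{-\imath\chi}(\varrho s-\imath\eta c).$$
Choose $\chi$ so that $m'=z_{23}'>0$. With $u'=z_{12}'$, we get
\begin{equation}\label{model}
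u'=m,\qquad m'^2=\frac{\varrho^2+\eta^2}2\Big(1+\frac u\varrho\Big)-u\varrho,\qquad
m'z_{13}'=\frac{\varrho^2+\eta^2}{2\varrho}\,\xi+\imath u\eta.
\end{equation}
At $Z_*$ we have $u=m=1$, $\varrho=\rho$ and $\varrho^2+\eta^2=2\rho$. Hence $Z'=Z_*$, and we have found $V_*$.

As $V$ varies with $Z=Z_*$ fixed, the leading submatrix of $Z'$ moves over a two-dimensional sphere. This map is a submersion, and $\Phi_1,\Phi_2$ are local coordinates on the sphere. The common kernel of their differentials is therefore spanned by the directions of $\varphi$ and $\chi$. On this kernel,
$$\partial_\varphi\Phi_3=2\rho,\qquad \partial_\chi\Phi_3=0,\qquad \partial_\chi\Phi_4=-1.$$
Thus the implicit function theorem applies.

The map $T(\cdot,0)$ takes values in the set $\Sigma\subset\mathcal U$ where $z_{11}=z_{22}=\imath\delta$, $z_{12}=u>0$ and $z_{23}=m>0$. It suffices to study its restriction to $\Sigma$. Since $\xi>0$, relation~\eqref{charpol} and the implicit function theorem show that $(\delta,u,m)$ are coordinates on $\Sigma$ near $Z_*$. The trace is zero, so $\delta'=-\delta/2$.

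On $\delta=0$, the quantities $\varrho^2+\eta^2+m^2$ and $um\eta$ are constant. Differentiating them and~\eqref{model} at $Z_*$ gives
$$d\varrho=(2-\rho)(du+dm)-\frac{dm}\rho,\qquad 2\,dm'=(1-\rho)\,du-\Big(1+\frac1\rho\Big)(dm+d\varrho).$$
Therefore
$$du'=dm,\qquad dm'=-\frac{du}\rho-\vartheta\,dm,\qquad \vartheta=1+\frac1\rho-\frac\rho2-\frac1{2\rho^2}.$$
The eigenvalues of the derivative on $\Sigma$ are $-1/2$ and the roots of $\lambda^2+\vartheta\lambda+1/\rho$. These roots lie in the open unit disc, because $1/\rho<1$ and $0<\vartheta<1+1/\rho$.
\end{proof}

\begin{Proposition}\label{prop:shadow}
There is a matrix similar to $Z_*$ for which $|a_{12}^{(k)}|$ has the two limit points $1$ and $\sqrt{2\rho-1}$. For $\rho=2$ this matrix can be taken real.
\end{Proposition}

\begin{proof}
\emph{The shear equation.} For a matrix $X$, let $f(t)=\|e^{tE}Xe^{-tE}\|_F^2$ and
$$\Theta(\psi,X)=f''(\psi)\tanh\psi-f'(\psi).$$
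If $M=e^{\psi E}Xe^{-\psi E}$, then $f'(\psi)=2\tr(EC(M))$ and $f''(\psi)=4\|[M,E]\|_F^2$. Suppose that $[M,E]\neq0$ and $c_{12}(M)$ is real. By~\eqref{shear}, the equation $\Theta(\psi,X)=0$ then says that the shear chosen for $M$ is $e^{\psi E}$.

For a skew-Hermitian $X=Z$, calculation in an eigenbasis of $E$ gives
$$f(t)=a_0+a_1\cosh2t+a_2\cosh4t,\qquad a_1,a_2\geq0.$$
It follows that
\begin{equation}\label{cubic}
\Theta(\psi,Z)=\beta(Z)\psi^3+O(\psi^5),\qquad \beta(Z)=4a_1+80a_2.
\end{equation}
Here $\beta(Z_*)>0$, because $[E,Z_*]\neq0$. Put $s_*=-\beta(Z_*)/(24\rho)$.

\emph{Candidate orbits.} For a small $\tau>0$, let $\mathcal K$ be the set of sequences $(d_k,s_k)_{k\geq0}$ with
$$d_k\in\R^3,\qquad \|d_k\|_2\leq\tau,\qquad 2s_*\leq s_k\leq s_*/2.$$
This set is convex and compact in the product topology. Fix $\psi_0>0$, small compared with $\tau$. Given an element of $\mathcal K$, define
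$$Z_0=Z_*,\qquad Z_{k+1}=T(Z_k,d_k),\qquad \psi_{k+1}=s_k\psi_k^3,$$
and let $V_k,W_k,F_k,\Gamma_k$ be the associated quantities. By Proposition~\ref{prop:model}, in a suitable norm on a chart of $\mathcal U$,
\begin{equation}\label{contract}
\|Z_{k+1}-Z_*\|\leq\gamma\|Z_k-Z_*\|+O(\|d_k\|_2),\qquad\gamma<1.
\end{equation}
So all $Z_k$ are defined and $Z_k=Z_*+O(\tau)$. All estimates below are uniform in $k$ and on $\mathcal K$.

The limits
$$\Pi_k=\lim_{j\to\infty}(e^{\psi_kE}W_k)\cdots(e^{\psi_jE}W_j)\,(W_k\cdots W_j)^*$$
exist uniformly, because each expression is a product of unitary conjugates of $e^{\psi_kE},\ldots,e^{\psi_jE}$. They satisfy $\Pi_k=e^{\psi_kE}W_k\Pi_{k+1}W_k^*$. Put $M_k=\Pi_kZ_k\Pi_k^{-1}$ and $X_k=e^{-\psi_kE}M_ke^{\psi_kE}$. Then
\begin{equation}\label{MX}
\begin{aligned}
M_k&=Z_k+\psi_k[E,Z_k]+O(\psi_k^2),\\
X_k&=W_kM_{k+1}W_k^*=Z_k+\psi_{k+1}[F_k,Z_k]+O(\psi_{k+1}^2).
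\end{aligned}
\end{equation}

\emph{The fixed point.} Consider the residuals
$$t_k=\psi_{k+1}^{-1}\big(\im b_{12}(M_{k+1}),\ \im c_{12}(M_{k+1}),\ \re b_{12}(M_k)\big).$$
The commutators in~\eqref{MX} are Hermitian, and $2\re b_{12}(M_k)=\re\tr(EM_k)=\re\tr(EX_k)$. By the definition of $\Phi_1,\Phi_2,\Phi_3$, we thus have
$$t_k=d_k+O(\psi_{k+1}).$$
Also, $\Theta(0,X_k)=-4\Gamma_k\psi_{k+1}+O(\psi_{k+1}^2)$. Together with~\eqref{cubic}, this gives
$$\Theta(\psi_k,X_k)=\beta(Z_k)\psi_k^3-4\Gamma_k\psi_{k+1}+O(\psi_k^4).$$
Define a map on $\mathcal K$ by
$$d_k\mapsto d_k-t_k=O(\psi_{k+1}),\qquad
s_k\mapsto s_k+\frac{\Theta(\psi_k,X_k)}{4\Gamma_k\psi_k^3}=\frac{\beta(Z_k)}{4\Gamma_k}+O(\psi_k).$$
The last expression is $s_*+O(\tau)$, so $\mathcal K$ is mapped into itself. The map is continuous, since $Z_k,W_k,\psi_k$ depend on finitely many coordinates and $\Pi_k$ is a uniform limit. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.

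At a fixed point, $t_k=0$ and $\Theta(\psi_k,X_k)=0$ for all $k$. Hence, for $k\geq1$, the matrix $M_k$ has $b_{12}=0$ and real $c_{12}$. By~\eqref{MX}, it has $b_{11}-b_{22}=-4\psi_k(1+O(\tau))\neq0$. The shear of the method therefore takes $M_k$ to $X_k$.

Since $|(V_k)_{11}|>1/\sqrt2$, the matrix $V_k$ is a rotation with $|\varphi|<\pi/4$ times a diagonal unitary matrix. By (P2), the rotation of the method at $(2,3)$ takes $X_k$ to $PM_{k+1}P^*$, up to a diagonal unitary similarity. Start the method at $A=M_1$. By (P1) and induction, $A^{(k)}$ is diagonally unitarily similar to $P^{k-1}X_kP^{1-k}$ for $k\geq1$.

Finally, $d_k=O(\psi_{k+1})\to0$, so~\eqref{contract} gives $X_k\to Z_*$. The off-diagonal moduli of $Z_*$ are $1$, $1$ and $\sqrt{2\rho-1}$, and $|a_{12}^{(k)}|$ approaches them in turn.

\emph{The real case.} For $\rho=2$, both $Z_*$ and $V_*$ are real. Restrict $\mathcal K$ to the sequences in which the first two components of every $d_k$ vanish. Conjugating $(Z,V)$ preserves $\Phi_3$ and changes the signs of $\Phi_1,\Phi_2,\Phi_4$. By the uniqueness in Proposition~\ref{prop:model}, all $V_k$ and $M_k$ are then real. So the restricted set is mapped into itself, and it contains a fixed point.
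\end{proof}

We can now treat all spectra with three eigenvalues on a vertical line.

\begin{Theorem}\label{tm:three}
Let $n\geq3$ and fix a cyclic strategy. Let $\lambda_1,\ldots,\lambda_n\in\C$, where $\lambda_1,\lambda_2,\lambda_3$ have the same real part and are not all equal.
\begin{itemize}
\item[(i)] There is a diagonalizable $A\in\C^{n\times n}$ with these eigenvalues such that, for some $i\neq j$, the sequence $|a_{ij}^{(k)}|$ has two distinct limit points.
\item[(ii)] If the list is invariant under conjugation, $\lambda_1\in\R$ and $\lambda_2=\bar\lambda_3\notin\R$, then $A$ can be taken real.
\end{itemize}
\end{Theorem}

\begin{proof}
First let $n=3$. If two eigenvalues coincide, apply Proposition~\ref{prop:double} and (P1). Otherwise, shift the eigenvalues so that their sum is zero. They then have the form $\imath\kappa$, where $\kappa$ runs through the three distinct real roots of a polynomial
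$$\kappa^3-a\kappa+b,\qquad a>0,\qquad |b|\,a^{-3/2}<2/\sqrt{27}.$$
By~\eqref{Zstar} and~\eqref{charpol}, the value of $ba^{-3/2}$ for $Z_*$ is
$$\pm2\sqrt{\rho(2-\rho)}\,(2\rho+1)^{-3/2}.$$
For $1<\rho\leq2$, this takes every value in $(-2/\sqrt{27},2/\sqrt{27})$. Hence a positive multiple of some $Z_*$ has the required eigenvalues, and Proposition~\ref{prop:shadow} applies. In case (ii) the shift is real, $b=0$ and $\rho=2$.

For $n>3$, the strategy induces a cyclic strategy on the indices $1,2,3$. Take the direct sum of an example for that strategy and $\diag(\lambda_4,\ldots,\lambda_n)$. In case (ii), use real normal $2\times2$ blocks for the remaining conjugate pairs. Every pivot pair not contained in $\{1,2,3\}$ has $b_{pq}=c_{pq}=0$, so its step changes nothing.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Under a generalized serial strategy, Theorem~\ref{tm:three} and Proposition~\ref{prop:positive} settle all spectra that lie on a single vertical line, such as the purely imaginary ones. The iterates converge for every complex matrix with such a spectrum if and only if $n\leq2$ or all eigenvalues coincide. For general spectra, the smallest block that can fail to converge has order two in the complex method and order three in the real method.

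The two kinds of divergence are different. In Theorem~\ref{tm:two} it is the argument of an element that drifts from cycle to cycle. In Theorem~\ref{tm:three} the moduli oscillate, with a limiting period of one cycle. Neither affects the convergence of the eigenvalues of the diagonal blocks. Under the generalized serial strategies, both are avoided by multiplying $A$ by a generic complex number, as proposed in~\cite{BP25}.

We have not classified all spectra. The open complex cases are those with pairs of distinct eigenvalues on vertical lines that are covered by neither theorem. The open real cases involve several conjugate pairs, counted with multiplicity, on a line without a real eigenvalue.

\end{document}
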